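\documentclass[10pt,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\Lg}{\mathcal{L}}
\newcommand{\dt}{\,\mathrm{d}t}

\title{Threshold Copying in Finite Opportunistic Networks: A Monotone Index and Optimality Gaps for the SIR-SI Model}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We study the controlled copying of one item of content among $N$ mobile nodes whose interest in the item spreads as an SIR epidemic. The cost is the time until a target number of interested nodes is served (or no further delivery is possible), plus a charge for the copies left with uninterested nodes, called relays. Venkatramanan and Kumar proved that some time-threshold control is optimal for the fluid limit of this model, and left open its asymptotic optimality in the finite network. We settle this question with the exact rate. We assume a positive recovery rate, positive initial fractions of served interested nodes, unserved interested nodes and relays, and a target that is not met initially and lies below the final fluid level of interest. We first find an index that decreases along every controlled fluid trajectory, which shows that the optimal fluid control is unique. In the finite network this control loses $\kappa/N+o(1/N)$ against the best closed-loop policy, and no open-loop control has a smaller constant. The constant $\kappa$ is explicit, and is positive whenever the threshold is. Copying until the observed index falls below the price of a copy loses only $O(N^{-2})$. When interest does spread and the price is small, no copy-then-stop policy improves on the order $N^{-2}$.
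\end{abstract}

\section{Introduction}
In a mobile opportunistic network, content travels by being copied between devices that happen to meet. Nodes that want the content are called \emph{destinations}, and the others are called \emph{relays}. A copy given to a relay speeds up delivery, but it is wasted if the relay never becomes interested. For newly released content the set of destinations grows during delivery, so copying decisions must anticipate future demand.

Such problems are usually solved for an ordinary differential equation (o.d.e.) that describes an infinite population. In this paper we ask how much of that solution survives in the random network of $N$ nodes, where a controller can react to what it observes.

\noindent\emph{Literature Survey:} Venkatramanan and Kumar \cite{vk12} (see \cite{vk14} for the journal version) introduced the SIR-SI model for the joint spread of interest and content. Their main result \cite[Theorem~5]{vk12} is that the controlled o.d.e.\ has an optimal control which copies to relays up to a fixed time and never afterwards. They locate this time numerically and do not show that it is unique. They leave asymptotic optimality for finite $N$ unproved \cite[Section~3.4]{vk12}. Threshold results for other fluid models appear in \cite{khouzani,eshghi}.

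The closest result for a finite network is due to Singh, Altman, Kumar and Sundaresan \cite{singh}, who treat a \emph{fixed} set of destinations. They prove that a one-step look-ahead rule, of copy-then-stop form, is exactly optimal. They also prove that a time threshold is asymptotically optimal, without giving a rate. Our index extends their look-ahead function to evolving interest, where it no longer has an evidently monotone formula.

In general mean field control over a fixed horizon, Gast, Gaujal and Le~Boudec \cite{ggl} prove convergence of optimal values, and Cecchin \cite{cecchin} obtains the rate $N^{-1/2}$ for finite state spaces. For diffusions, Cardaliaguet et al.\ \cite{cjms} obtain the rate $1/N$ in the region where the limiting value is regular. These results do not cover our problem, which ends at a hitting time and has a discontinuous optimal feedback. We borrow from Fleming's small noise theory \cite{fleming} the idea of correcting the limiting value by a transport equation; see \cite{gvh} for uncontrolled population processes. Such an expansion needs a unique, nondegenerate optimum. The main step here is to prove that the SIR-SI model has one.

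\noindent\emph{Contributions:} The following results hold under assumption~(\ref{eq:ass}), which requires a positive recovery rate, nondegenerate initial fractions, and an attainable target that is not met at the start.
\begin{enumerate}
\item We define an index $\Psi$, the delay saved per additional wasted copy, and prove that it decreases under every control. The o.d.e.\ therefore has exactly one optimal control: copy until $\Psi$ falls to the price $\psi$ of a wasted copy.
\item In the finite network, this time threshold has optimality gap $\kappa/N+o(1/N)$ with an explicit $\kappa$, which is the least constant attainable in open loop.
\item Applying the index to the observed state, with a single switch, reduces the gap to $O(N^{-2})$. Every exactly optimal policy follows this rule, apart from a bounded expected number of decisions.
\item If influence is present and $\psi$ is small, every copy-then-stop policy has a gap of order at least $N^{-2}$. The exact structure found in \cite{singh} thus fails once interest evolves.
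\end{enumerate}

\noindent\emph{Outline:} Section~\ref{sec:model} sets up the model. Section~\ref{sec:fluid} treats the o.d.e., and Section~\ref{sec:finite} the finite network. The longer arguments are in the appendices.

\section{The SIR-SI Model}\label{sec:model}
\subsection{System Evolution}
We use the model of \cite{vk12}. Each pair of nodes meets at rate $\lambda/N$. A destination is infectious until it recovers, which happens at rate $\beta$. An infectious destination converts a relay that it meets with probability $\Gamma$. A holder of the content always copies it to a destination, and copies it to a relay with probability $\sigma$. We take $\lambda=1$. This change of time unit replaces $(\beta,\psi)$ by $(\beta/\lambda,\lambda\psi)$ and multiplies all costs by $\lambda$.

The state is $z=(b,d,x_b,x_d,y)$. Here $b$ and $d$ are the fractions of nodes that are recovered and infectious destinations. The fractions of nodes that hold the content and are recovered destinations, infectious destinations and relays are $x_b$, $x_d$ and $y$. Put
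\begin{gather*}
a=b+d,\qquad s=1-a,\qquad x=x_b+x_d,\qquad h=x+y,\\
u=a-x,\qquad v=d-x_d,\qquad w=s-y,\qquad g=w(h-\Gamma x_d).
\end{gather*}
States lie in the polytope $\mathcal Z=\{0\le x_b\le b,\ 0\le x_d\le d,\ 0\le y\le s\}$. The state $Z(t)$ of the $N$-node network jumps by $\delta_j/N$ at rate $Nr_j$, as listed in Table~\ref{tab}. Opportunities to copy to a relay arise at rate $Ng$.

\begin{table}[h]
\centering
\caption{Transitions of the SIR-SI chain}\label{tab}
\begin{tabular}{|c|l|l|l|}\hline
$j$ & Event & $r_j$ & $\delta_j$\\\hline
1 & unserved destination recovers & $\beta v$ & $(1,-1,0,0,0)$\\
2 & served destination recovers & $\beta x_d$ & $(1,-1,1,-1,0)$\\
3 & recovered destination is served & $(b-x_b)h$ & $(0,0,1,0,0)$\\
4 & infectious destination is served & $v(h-\Gamma y)$ & $(0,0,0,1,0)$\\
5 & as in 4, and the serving relay is converted & $\Gamma vy$ & $(0,1,0,2,-1)$\\
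6 & served destination converts a relay with a copy & $\Gamma x_dy$ & $(0,1,0,1,-1)$\\
7 & empty relay is converted, not served & $\Gamma vw$ & $(0,1,0,0,0)$\\
8 & empty relay is converted and served & $\Gamma x_dw$ & $(0,1,0,1,0)$\\
9 & relay receives a copy & $\sigma g$ & $(0,0,0,0,1)$\\\hline
\end{tabular}
\end{table}

\subsection{Drift Equations}
The fluid limit is $\dot z=f_\sigma(z):=\sum_jr_j\delta_j=f_0(z)+\sigma g\delta_9$, that is,
\begin{equation}\label{eq:ode}
\begin{gathered}
\dot b=\beta d,\qquad \dot d=(\Gamma s-\beta)d,\qquad \dot x_b=\beta x_d+(b-x_b)h,\\
\dot x_d=vh+\Gamma vy+(\Gamma s-\beta)x_d,\qquad \dot y=-\Gamma dy+\sigma g .
\end{gathered}
\end{equation}
It leaves $\mathcal Z$ invariant, and it starts from $z_0=(0,d_0,0,x_0,0)$. We write $\phi^0_t$ and $\phi^1_t$ for the flows of $f_0$ and $f_1$. The path of $(b,d)$, which we call the \emph{interest orbit}, does not depend on the control. It tends to a point $(a_\infty,0)$.

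The number $Nx$ of served destinations jumps by one at rate $N\nu_1$ and by two at rate $N\nu_2$, where
\[
\nu_1=uh-\Gamma vy+\Gamma x_ds,\qquad \nu_2=\Gamma vy,\qquad \dot x=\nu_1+2\nu_2 .
\]

\subsection{The Optimization Problems}
The target is $\theta=\alpha a_\infty$. Throughout, the parameters are fixed and satisfy
\begin{equation}\label{eq:ass}
\beta>0,\qquad \psi>0,\qquad 0\le\Gamma\le1,\qquad 0<x_0<d_0<1,\qquad x_0<\theta<a_\infty .
\end{equation}
For a measurable control $\sigma(t)\in[0,1]$, the fluid cost of \cite{vk12} is
\[
C_\sigma=T_\sigma+\psi\,y(T_\sigma),\qquad T_\sigma=\inf\{t:x(t)\ge\theta\}.
\]
The time-threshold control $\sigma_\tau$ equals $1$ before time $\tau$ and $0$ afterwards.

The finite network starts from a deterministic state $Z(0)=z_0+O(1/N)$. A \emph{policy} is any predictable process $\sigma(t)\in[0,1]$; it may use the whole history and independent randomization. It is \emph{open-loop} if it is a deterministic function of time, possibly depending on $N$. It is \emph{copy-then-stop} if it equals $1$ up to a stopping time and $0$ afterwards.

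In a finite network, interest can die out before there are $N\theta$ destinations. We therefore let $T^N$ be the first time at which either $x\ge\theta$, or $d=u=0$. In the second case no further delivery is possible; this case has exponentially small probability (Lemma~\ref{lem:loc}). The cost, the optimal cost and the \emph{optimality gap} are
\[
J^N(\sigma)=\E\big[T^N+\psi\,y(T^N)\big],\qquad J^N_\star=\inf_\sigma J^N(\sigma),\qquad \Delta_N(\sigma)=J^N(\sigma)-J^N_\star ,
\]
where the infimum is over all policies. The positive constants $c,C$, and those implied by $O(\cdot)$, depend on neither $N$ nor the policy, and $N$ is always taken large.

\section{Optimal Control of the O.D.E.}\label{sec:fluid}
Let $\K$ be the closure of the set of states that controlled trajectories from $z_0$ visit up to their target times. By continuous dependence on the initial state, a trajectory started in $\K$ stays there until it reaches the target. Let $\K_\epsilon$ be the closed $\epsilon$-neighborhood of $\K$ in $\mathbb R^5$.

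\begin{lemma}\label{lem:basic}
\begin{enumerate}
\item[(a)] On the interest orbit, $\Gamma s-\beta\le\dot a/a$.
\item[(b)] Let $\theta'<a_\infty$. Then $\dot x\ge\nu_1\ge c$ at all $z\in\mathcal Z$ with $(b,d)$ on the interest orbit and $x_0\le x\le\theta'$. In particular, target times are bounded.
\item[(c)] On $\K$ we have $v,w,x_d\ge c$. Along any trajectory from $z_0$, $g\ge ct$ up to the target time.
\item[(d)] On $\mathcal Z$, the Jacobian of $(\dot x_b,\dot x_d,\dot y)$ with respect to $(x_b,x_d,y)$ has nonnegative off-diagonal entries.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
(a) Since $s=s(0)e^{-\Gamma b/\beta}$, we have $\Gamma sb=\beta s\ln(s(0)/s)\le\beta(s(0)-s)\le\beta a$. Hence $(\Gamma s-\beta)a\le\Gamma sd=\dot a$.

(b) Adding the limit point $(a_\infty,0)$ to the orbit makes the set in question compact. On it, $\nu_1\ge ux+\Gamma x_ds$, which is positive if $u>0$. If $u=0$, then $a=x<a_\infty$, so $\Gamma>0$ and $x_d=d>0$, and it is again positive.

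(c) Each of $v,w,x_d$ starts positive and has logarithmic derivative bounded below. Also $\dot x_b\ge\beta x_d$ and $g\ge wx_b$.

(d) Row by row, the entries are $\beta+b-x_b$ and $b-x_b$; $v$ and $(1+\Gamma)v$; $\sigma w$ and $\sigma(1-\Gamma)w$.
\end{IEEEproof}

Part (d) is the Kamke condition used in \cite{vk12}. It implies that the fundamental matrices of the linearized system for $(x_b,x_d,y)$ are nonnegative, with positive diagonal.

\subsection{The Copying Index}
Suppose that copying to relays ends for good at state $z$. Let $T(z)$ be the time that $\phi^0_t(z)$ takes to reach $x=\theta$, and let $\rho(z)$ be its $y$-coordinate at that time. By Lemma~\ref{lem:basic}(b) and the implicit function theorem, $T$ and $\rho$ are smooth near $\K$, with $T<0$ where $x>\theta$. Define
\begin{equation}\label{eq:index}
W=T+\psi\rho,\qquad \Psi=-\frac{\partial_yT}{\partial_y\rho},\qquad \gamma_\sigma=-f_\sigma\cdot\nabla\Psi .
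\end{equation}
The \emph{index} $\Psi$ does not depend on $\psi$, and it vanishes on $\{x=\theta\}$. It can be computed by integrating (\ref{eq:ode}) and its linearization once. At states where (\ref{eq:index}) does not define it, we set $\Psi=0$.

\begin{theorem}\label{thm:index}
Assume (\ref{eq:ass}). On $\K$ we have $\partial_y\rho>0$, $\gamma_0>0$ and $\partial_y\Psi\le0$. Consequently $\gamma_\sigma=\gamma_0-\sigma g\,\partial_y\Psi\ge c$ on a neighborhood of $\K$, for all $\sigma\in[0,1]$.
\end{theorem}
\begin{IEEEproof}
The three inequalities are proved in Appendix~\ref{app:index}. The third rests on the log-convexity of the unserved fraction $u$ in the proportion of empty relays. The last assertion follows by compactness.
\end{IEEEproof}

\subsection{Uniqueness of the Optimal Control}
For $z$ near $\K\cap\{\Psi\ge\psi\}$, let $\tau(z)$ be the signed time at which $\phi^1_t(z)$ crosses $\{\Psi=\psi\}$, and let $\hat z$ be the crossing point. Both are smooth in $z$, by Theorem~\ref{thm:index}. Put
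\[
V_0=W,\qquad V_1(z)=\tau(z)+W(\hat z),\qquad \sigma^\star(z)=\mathbf 1\{\Psi(z)\ge\psi\},\qquad V(z)=V_{\sigma^\star(z)}(z).
\]

\begin{lemma}\label{lem:value}
Near $\K$, the function $V$ has a Lipschitz gradient. Moreover $\partial_yV_i=\Lambda_i(\psi-\Psi)$, where $\Lambda_0=\partial_y\rho$ and $\Lambda_1$ are smooth and bounded below by a positive constant. On $\{\Psi=\psi\}$ we have $\Lambda_1/\gamma_0=\Lambda_0/\gamma_1$. Finally, with $\Lambda=\Lambda_{\sigma^\star(z)}$,
\begin{equation}\label{eq:hjb}
1+f_\sigma\cdot\nabla V=\varrho(z,\sigma):=|\sigma-\sigma^\star(z)|\,g\,\Lambda\,|\Psi-\psi| .
\end{equation}
\end{lemma}
The proof is in Appendix~\ref{app:value}. Let $\tau^\star=\tau(z_0)$ if $\Psi(z_0)>\psi$, and let $\tau^\star=0$ otherwise.

\begin{theorem}\label{thm:fluid}
Assume (\ref{eq:ass}). A control minimizes $C_\sigma$ if and only if it equals $\sigma_{\tau^\star}$ almost everywhere before its target time. The minimum is $V(z_0)$. The threshold $\tau^\star$ is strictly decreasing in $\psi$ on $(0,\Psi(z_0)]$.
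\end{theorem}
\begin{IEEEproof}
Since $V=\psi y$ on $\{x=\theta\}$, integrating (\ref{eq:hjb}) gives
\begin{equation}\label{eq:fluidregret}
C_\sigma-V(z_0)=\int_0^{T_\sigma}\varrho(z(t),\sigma(t))\dt .
\end{equation}
Along any trajectory, $g>0$ for $t>0$ and $\Psi$ is strictly decreasing. So the integral vanishes exactly when, almost everywhere, $\sigma=1$ while $\Psi>\psi$ and $\sigma=0$ afterwards. The last claim holds because $\Psi(\phi^1_t(z_0))$ is strictly decreasing and does not involve $\psi$.
\end{IEEEproof}

\textit{Remark:} For $\Gamma=0$ we get $\Psi=\int_x^\theta(a-\xi)^{-1}(\xi+y)^{-2}\,\mathrm d\xi$, and $\Psi-\psi$ is the fluid look-ahead function of \cite{singh}.

\section{Optimal Control of the Finite Network}\label{sec:finite}
Let $\hat\tau=\inf\{t:\Psi(Z(t))<\psi\}$. The \emph{index policy} $\hat\sigma$ copies to relays up to time $\hat\tau$ and never afterwards. Let $\Sigma(t)$ solve
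\[
\dot\Sigma=(Df_1)\Sigma+\Sigma(Df_1)^{\top}+\sum_jr_j\delta_j\delta_j^{\top},\qquad\Sigma(0)=0,
\]
along $\phi^1_t(z_0)$, with $\sigma=1$. Evaluating all functions at $z^\star=\phi^1_{\tau^\star}(z_0)$, define
\begin{equation}\label{eq:kappa}
\kappa=\frac{g\,\partial_y\rho}{2\gamma_1}\;\nabla\Psi^{\top}\Sigma(\tau^\star)\nabla\Psi .
\end{equation}
We can now state the main result.

\begin{theorem}\label{thm:main}
Assume (\ref{eq:ass}). As $N\to\infty$, the following hold.
\begin{enumerate}
\item[(a)] The index policy satisfies $\Delta_N(\hat\sigma)=O(N^{-2})$.
\item[(b)] Under any optimal policy, the number of copying opportunities declined in $[0,\hat\tau\wedge T^N]$, plus the number of copies made to relays in $(\hat\tau,T^N]$, has expectation $O(1)$.
\item[(c)] The fluid threshold satisfies
\[
\lim_{N\to\infty}N\Delta_N(\sigma_{\tau^\star})=\lim_{N\to\infty}\ \inf_{\sigma\ \text{open-loop}}N\Delta_N(\sigma)=\kappa .
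\]
If $\tau^\star>0$, then $\kappa>0$. If $\tau^\star=0$, then $\Delta_N(\sigma_{\tau^\star})=O(N^{-2})$.
\item[(d)] Let $\Gamma>0$. There is $\psi_0>0$, depending on the other parameters, such that for each $\psi<\psi_0$ and all large $N$, every copy-then-stop policy has $\Delta_N\ge cN^{-2}$.
\end{enumerate}
\end{theorem}

\subsection{A Formula for the Optimality Gap}
The proof uses a stochastic counterpart of (\ref{eq:fluidregret}). Fix $\epsilon>0$ so small that the functions and positive lower bounds of Section~\ref{sec:fluid}, and the correction $G$ of Appendix~\ref{app:gap}, are available on $\K_{2\epsilon}$. Let $H$ exceed by one a bound on the fluid target times from $\K$. Let $\zeta$ be the minimum of $T^N$, $H$ and the exit time of $Z$ from $\K_\epsilon$, and put
\[
R(\sigma)=\E\int_0^\zeta\varrho(Z(t),\sigma(t))\dt .
\]
For each such $\epsilon$ there is $\epsilon'\in(0,\epsilon)$ for which the next three results hold uniformly over all policies and all starting states in $\K_{\epsilon'}$ with $x<\theta$. They are proved in Appendix~\ref{app:gap}.

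\begin{lemma}\label{lem:loc}
$\mathbb P(\zeta<T^N)+\E[T^N-\zeta]\le Ce^{-cN}$.
\end{lemma}

\begin{lemma}\label{lem:occ}
\begin{enumerate}
\item[(a)] For $\eta\ge1/N$, we have $\E\int_0^\zeta\mathbf 1\{|\Psi(Z)-\psi|\le\eta\}\dt\le C\eta$.
\item[(b)] There is $\vartheta>0$ with the following property. If $t_0\le\zeta$ is a stopping time with $\Psi(Z(t_0))\le\psi+O(1/N)$ on $\{t_0<\zeta\}$, then $\E\int_{t_0}^\zeta e^{\vartheta N(\Psi(Z)-\psi)}\dt=O(1/N)$.
\end{enumerate}
\end{lemma}

Splitting time according to whether $|\Psi-\psi|\le\eta$, with $\eta=\sqrt R+1/N$, part (a) gives
\begin{equation}\label{eq:mismatch}
\E\int_0^\zeta|\sigma-\sigma^\star(Z)|\,g\dt\le C\eta+CR/\eta=O\big(\sqrt R+1/N\big).
\end{equation}

\begin{proposition}\label{prop:gap}
Every policy satisfies
\begin{equation}\label{eq:gap}
\Delta_N(\sigma)=R(\sigma)+O\big(\sqrt{R(\sigma)}/N+N^{-2}\big).
\end{equation}
Moreover, let $J^N_\star(z)$ be the optimal cost from state $z$. At states $z\in\K_{\epsilon'/2}$ with $x<\theta$,
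\begin{equation}\label{eq:diff}
D_N(z):=N\big[J^N_\star(z+\delta_9/N)-J^N_\star(z)\big]=\Lambda(\psi-\Psi)+O(1/N).
\end{equation}
\end{proposition}

\subsection{Proof of Theorem~\ref{thm:main}}
(a) Under $\hat\sigma$, the integrand of $R$ is zero before $\hat\tau$. Afterwards it is at most $C(\Psi-\psi)_+\le Ce^{\vartheta N(\Psi-\psi)}/(\vartheta N)$. Lemma~\ref{lem:occ}(b), with $t_0=\hat\tau\wedge\zeta$, gives $R=O(N^{-2})$. Now apply (\ref{eq:gap}).

(b) If $\Delta_N=0$, then (\ref{eq:gap}) forces $R=O(N^{-2})$, so the left side of (\ref{eq:mismatch}) is $O(1/N)$. Before $\hat\tau$ we have $\sigma^\star(Z)=1$. By Lemma~\ref{lem:occ}(b), the expected time in $(\hat\tau,\zeta)$ with $\sigma^\star(Z)=1$ is $O(1/N)$. Together with Lemma~\ref{lem:loc}, this gives
\[
\E\int_0^{T^N}Ng\,\big|\sigma(t)-\mathbf 1\{t\le\hat\tau\}\big|\dt=O(1).
\]
The left side is the expected number in question.

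(c) If $\tau^\star=0$, then $\kappa=0$ and $\Psi(Z(0))\le\psi+O(1/N)$, so the argument for (a) applies with $t_0=0$. The case $\tau^\star>0$ is proved in Appendix~\ref{app:open}.

(d) This is proved in Appendix~\ref{app:lower}, by showing that a short run of recoveries can make copying worthwhile again. \hfill$\blacksquare$

\textit{Remarks:} The time threshold needs only a clock, whereas the index policy needs the current state of the network. To leading order, knowing the state is therefore worth $\kappa/N$. All but $O(N^{-2})$ of this benefit comes from adjusting a single switching time. When $\tau^\star>0$, a number of copying decisions of order $N$ is made, so the exceptions in (b) form a fraction $O(1/N)$ of them.

\section{Conclusions}
Under (\ref{eq:ass}), one monotone index describes optimal copying in the SIR-SI model. It identifies the unique optimal fluid control, and it yields the exact first-order loss of that control in the finite network. It also gives a copy-then-stop policy with loss $O(N^{-2})$. We have shown this order to be best possible among such policies when $\Gamma>0$ and $\psi$ is small; we do not know whether that lower bound holds whenever $\Gamma>0$ and $\tau^\star>0$. Our constants depend on the initial fractions, so networks seeded with $o(N)$ copies are not covered.

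\appendices
\section{Monotonicity of the Index}\label{app:index}
We prove Theorem~\ref{thm:index}. Fix $z\in\K$, reset the clock, and follow $\phi^0_t(z)$. The ratio $q=y/s$ is constant along this trajectory. We use it in place of the initial value of $y$, so that $\partial_q=s(0)\partial_y$. Let $k=-\partial_qT$, and let a subscript $T$ denote a value at the target time. Since $\rho=qs_T$ and $\dot s=-\dot a$,
\begin{equation}\label{eq:psik}
\partial_q\rho=s_T+q\dot a_Tk,\qquad \Psi=\frac{k}{s_T+q\dot a_Tk}.
\end{equation}

\emph{Step 1: $\partial_y\rho>0$ and $\gamma_0>0$.} Let $\Phi(t,t')$ be the fundamental matrix of the linearized equations for $(x_b,x_d)$, with $y=qs$. It is nonnegative with positive diagonal. Differentiating $x(T)=\theta$ in $q$ gives
\[
k=\frac1{\dot x_T}\int_0^T(1,1)\,\Phi(T,t)\binom{b-x_b}{(1+\Gamma)v}s\dt .
\]
The integrand is positive, so $k\ge0$ and $\partial_q\rho>0$. Moving the starting point along the trajectory changes only the lower limit of the integral, and leaves $q$, $s_T$, $\dot a_T$ and $\dot x_T$ fixed. Hence $f_0\cdot\nabla k<0$, and (\ref{eq:psik}) gives $\gamma_0>0$.

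It remains to show that $\partial_q\Psi\le0$. This is clear when $T=0$, because $\Psi$ vanishes on $\{x=\theta\}$. Assume from now on that $T>0$.

\emph{Step 2: log-convexity.} Put $p=1-q$, and let $p$ vary in $[0,1]$ with the other initial coordinates fixed. Then $w=ps$ and $h=1-u-ps$, and (\ref{eq:ode}) gives
\begin{equation}\label{eq:uv}
\dot u=-hu+\Gamma wv,\qquad \dot v=(-h+\Gamma w-\beta)v .
\end{equation}
Solving the linear equations for $v$ and for $u/v$, we obtain
\begin{align*}
v(t)&=v(0)\,e^{\int_0^tu}\;e^{\int_0^t((1+\Gamma)ps-1-\beta)},\\
\frac{u(t)}{v(t)}&=1+\Big(\frac{u(0)}{v(0)}-1\Big)e^{\int_0^t(\beta-\Gamma ps)}+\beta\int_0^te^{\int_{t'}^t(\beta-\Gamma ps)}\dt' .
\end{align*}
Since $u(0)\ge v(0)$, the ratio $v/u$ is nondecreasing in $p$. Multiplying the two formulas shows that $Q(t)=u(t)e^{-\int_0^tu}$ is a positive mixture of functions $e^{\xi p}$ with $\xi\ge0$. Also $e^{-\int_0^tu}=1-\int_0^tQ$, so
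\[
u(t)=Q(t)\sum_{n\ge0}\Big(\int_0^tQ\Big)^n .
\]
Sums, products and integrals preserve log-convexity. Thus $\ln u(t)$ is convex and nondecreasing in $p$.

Let $\ell=\partial_p\ln u\ge0$. Convexity gives $u|_{p=1}\ge e^{q\ell}u$. The monotonicity of $v/u$ then gives $v|_{p=1}\ge e^{q\ell}v$. The trajectory with $p=1$ stays in $\mathcal Z$ and has the same $a$ and $d$. Therefore
\begin{equation}\label{eq:expo}
u/a\le e^{-q\ell},\qquad v/d\le e^{-q\ell}.
\end{equation}

\emph{Step 3: two bounds at the target.} From now on all quantities are evaluated at time $T$. Put
\[
m=\frac{\Gamma wv}{u},\qquad \bar m=\frac{\dot a}{u}=\frac{\Gamma sd}{u},\qquad P=\frac{\dot x}{u}=h+\bar m-m,\qquad \chi=\Gamma s-\beta-\Gamma d ,
\]
so that $\ddot a=\chi\dot a$. The time $T$ solves $F(T,p)=0$, where $F=\ln u-\ln(a-\theta)$. At this point $F_t=-P$ and $F_p=\ell$, so $k=\partial_pT=\ell/P$.

By (\ref{eq:expo}) and Lemma~\ref{lem:basic}(a),
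\begin{equation}\label{eq:mchi}
m=\bar m\,pv/d\le\bar me^{-q\ell},\qquad \chi\le\dot a/a=\bar m\,u/a\le\bar me^{-q\ell}.
\end{equation}
Hence $P\ge\bar m(1-e^{-q\ell})\ge q\ell\,\bar me^{-q\ell}$, that is, $qk\,\bar me^{-q\ell}\le1$. Using (\ref{eq:mchi}) again,
\begin{equation}\label{eq:two}
qkm\le1,\qquad qk\chi\le1 .
\end{equation}

\emph{Step 4: $T$ is convex in $q$.} Near $(T,p)$ we have $F_t=-h+m-\dot a/(a-\theta)$. Since $m=\Gamma ps\,v/u$ is nondecreasing in $p$, it follows that $F_{tp}\ge u\ell+s$. From (\ref{eq:ode}) and (\ref{eq:uv}), $\dot h=uP-\Gamma dy$ and $\dot m=m(\chi-\Gamma y-m)$. Therefore
\begin{align*}
F_{tt}&=-\dot h+\dot m-\chi\bar m+\bar m^2\\
&=-uP+\Gamma dy-\Gamma ym+(\bar m-m)(\bar m+m-\chi)\ \ge\ -uP-\Gamma ym,
\end{align*}
where the inequality uses (\ref{eq:mchi}). Differentiate $F(T,p)=0$ twice, and use $F_{pp}\ge0$, $Pk=\ell$, $y=qs$ and (\ref{eq:two}):
\[
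P\,\partial_p^2T=F_{pp}+2kF_{tp}+k^2F_{tt}\ge k\big(u\ell+2s-\Gamma s\,qkm\big)\ge0 .
\]

\emph{Step 5: conclusion.} We have $\partial_qk=-\partial_p^2T$, $\partial_qs_T=\dot a_Tk$ and $\partial_q\dot a_T=-\chi\dot a_Tk$. Differentiating (\ref{eq:psik}) gives
\[
(s_T+q\dot a_Tk)^2\,\partial_q\Psi=-s_T\,\partial_p^2T-\dot a_Tk^2(2-qk\chi).
\]
The right side is nonpositive, by Step~4 and (\ref{eq:two}). \hfill$\blacksquare$

\section{The Fluid Value Function}\label{app:value}
We prove Lemma~\ref{lem:value}. The definitions give $f_i\cdot\nabla V_i=-1$ for $i=0,1$, and $\partial_yW=\Lambda_0(\psi-\Psi)$. In particular $1+f_1\cdot\nabla W=0$ at $\hat z$. The terms containing $\nabla\tau$ therefore cancel when $V_1$ is differentiated, and
\begin{equation}\label{eq:env}
\nabla V_1(z)=\big(D\phi^1_t(z)\big)^{\top}\nabla W(\hat z)\qquad\text{at }t=\tau(z).
\end{equation}
So $V_1$ and $W$ agree to first order on the smooth hypersurface $\{\Psi=\psi\}$, and $\nabla V$ is Lipschitz. Since $\nabla\Psi\ne0$, we can write
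\[
V_1-W=-\tfrac12B\,(\Psi-\psi)^2,\qquad \partial_yV_1=\Lambda_1(\psi-\Psi),
\]
with smooth $B$ and $\Lambda_1$. Now $f_1\cdot\nabla(V_1-W)=g\Lambda_0(\Psi-\psi)$. Comparing terms of first order in $\Psi-\psi$, here and in $\partial_yV_1$, we find that on $\{\Psi=\psi\}$
\begin{equation}\label{eq:B}
B=g\Lambda_0/\gamma_1,\qquad \Lambda_1=\Lambda_0+B\,\partial_y\Psi=\Lambda_0\gamma_0/\gamma_1>0 .
\end{equation}

Next let $z\in\K$ with $\Psi(z)>\psi$, so that $t=\tau(z)>0$. The vector $D\phi^1_t(z)\delta_9$ has zero $b$- and $d$-components. By Lemma~\ref{lem:basic}(d) its other components are nonnegative, and its $x_d$-component is positive because $\partial_y\dot x_d=(1+\Gamma)v>0$. At $\hat z$ we have $\partial_yW=0$ and, in the notation of Appendix~\ref{app:index},
\[
(\partial_{x_b}W,\ \partial_{x_d}W)=-\frac{1-\psi q\dot a_T}{\dot x_T}\,(1,1)\,\Phi(T,0).
\]
Both entries are negative, since $\Psi(\hat z)=\psi$ and (\ref{eq:psik}) give $1-\psi q\dot a_T=s_T/(s_T+q\dot a_Tk)>0$. By (\ref{eq:env}), $\partial_yV_1(z)<0$.

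Thus $\Lambda_1>0$ on the compact set $\K\cap\{\Psi\ge\psi\}$, and so $\Lambda_1\ge c$ near it. Finally, $1+f_\sigma\cdot\nabla V=(\sigma-\sigma^\star)g\,\partial_yV$, which is (\ref{eq:hjb}). \hfill$\blacksquare$

\section{Estimates for the Finite Network}\label{app:gap}
The generator of the chain is $\Lg_\sigma F(z)=N\sum_jr_j[F(z+\delta_j/N)-F(z)]$.

\subsection{Proof of Lemma~\ref{lem:loc}}
Let the chain run on after $T^N$. Following \cite{ggl}, we compare it with the solution $\bar z$ of (\ref{eq:ode}) driven by the realized control and started at a point of $\K$. The martingale $M(t)=Z(t)-Z(0)-\int_0^tf_\sigma(Z)$ has jumps $O(1/N)$, and its predictable variation on $[0,H]$ is $O(1/N)$. Gronwall's inequality and Bernstein's inequality for martingales give, for $0<\eta\le1$,
\begin{equation}\label{eq:conc}
\sup_{t\le H}|Z-\bar z|\le C\Big(|Z(0)-\bar z(0)|+\sup_{t\le H}|M|\Big),\qquad
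\mathbb P\Big(\sup_{t\le H}|M|>\eta\Big)\le Ce^{-cN\eta^2}.
\end{equation}
Suppose that $\sup_{t\le H}|Z-\bar z|\le\eta$, with $\eta$ small. Then $d>0$ along $Z$ on $[0,H]$. Lemma~\ref{lem:basic}(b), with some $\theta'>\theta$, shows that $T^N$ is within $C\eta$ of the target time of $\bar z$. Hence $Z$ stays within $C\eta$ of $\K$ up to $T^N$. Taking $\eta$, and then $\epsilon'$, small gives $\mathbb P(\zeta<T^N)\le Ce^{-cN}$.

Each transition of types 1--8 increases the integer $N(a+b+x)\le3N$, and type 9 leaves it unchanged. Before $T^N$, either a recovery is possible, at rate at least $\beta$, or a transition of type 3 is possible, at rate at least $1/N$. So the expected remaining time is $O(N^2)$ from every state with $x>0$, under every policy. This gives the bound on $\E[T^N-\zeta]$. \hfill$\blacksquare$

We note two consequences for $Z(0)=z_0+O(1/N)$ and $\bar z(0)=z_0$. All moments of $\sqrt N\sup_{t\le H}|Z-\bar z|$ are bounded. Also, letting $\eta\to0$ above, $J^N(\sigma)-C_\sigma\to0$ uniformly over open-loop controls.

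\subsection{Proof of Lemma~\ref{lem:occ}}
(a) It suffices to treat $\eta\ge C_1/N$ for a large constant $C_1$. Let $\xi=(\psi-\Psi)/\eta$. Its jumps are $O(1/(N\eta))$, and $|\arctan''|\le\arctan'$. Taylor's formula and Theorem~\ref{thm:index} give, on $\K_\epsilon$,
\[
\Lg_\sigma\arctan\xi=\frac{\gamma_\sigma+O(1/N)+O(1/(N\eta))}{\eta(1+\xi^2)}\ge\frac c\eta\,\mathbf 1\{|\xi|\le1\}.
\]
Since $\arctan$ is bounded, Dynkin's formula proves the claim.

(b) For $F=e^{\vartheta N(\Psi-\psi)}$ and a small fixed $\vartheta$,
\[
\Lg_\sigma F=NF\big(-\vartheta\gamma_\sigma+O(\vartheta^2+\vartheta/N)\big)\le-cNF .
\]
Apply Dynkin's formula between $t_0$ and $\zeta$, noting that $F\ge0$ and that $F(Z(t_0))=O(1)$ on $\{t_0<\zeta\}$. \hfill$\blacksquare$

\subsection{Proof of Proposition~\ref{prop:gap}}
We add two corrections to $V$. The first accounts for the noise along the path. The second accounts for transitions of type 5, which can overshoot the target.

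\emph{Step 1: the corrections.} Since $W=\psi y$ on $\{x=\theta\}$, we have $W=\psi y+(x-\theta)\Pi$ with $\Pi$ smooth. Put
\[
\iota=\lceil N\theta\rceil-N\theta,\qquad \omega=\frac{\nu_2}{\nu_1+2\nu_2},\qquad \mu=\frac{\nu_2}{\nu_1+\nu_2},\qquad A_i=\frac12\sum_jr_j\big|_{\sigma=i}\,\delta_j^{\top}(\nabla^2V_i)\delta_j ,
\]
and define
\begin{align*}
G_0(z)&=\int_0^{T(z)}A_0(\phi^0_t(z))\dt-\big[(\iota+\omega)\Pi\big]\big(\phi^0_{T(z)}(z)\big),\\
G_1(z)&=\int_0^{\tau(z)}A_1(\phi^1_t(z))\dt+G_0(\hat z).
\end{align*}
These functions are smooth near $\K$ and near $\K\cap\{\Psi\ge\psi\}$ respectively. Their derivatives are bounded uniformly in $N$, because $0\le\iota<1$. They satisfy $f_i\cdot\nabla G_i=-A_i$, and they agree on $\{\Psi=\psi\}$. Hence $G(z)=G_{\sigma^\star(z)}(z)$ is Lipschitz.

At a state of the chain, let $n=\lceil N\theta\rceil+1-Nx$. Then $n\ge2$ before the target is reached, and $n\in\{0,1\}$ when it is reached. Define
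\[
\Omega(z,n)=\Pi\,(1-\omega)(-\mu)^n,\qquad U=V+(G-\Omega)/N ,
\]
with $0^0=1$.

\emph{Step 2: terminal values.} If $\zeta=T^N$, then the target has been reached, since $d>0$ on $\K_{2\epsilon}$. Let $I=\mathbf 1\{n=0\}$, so that $x-\theta=(\iota+I)/N$. Here $\Psi=O(1/N)$, so $\Psi<\psi$, and
\[
V=\psi y+(\iota+I)\Pi/N,\qquad G=-(\iota+\omega)\Pi+O(1/N),\qquad \Omega=(I-\omega)\Pi .
\]
Thus $U=\psi y+O(N^{-2})$ at such a state. Since $U$ is bounded, Lemma~\ref{lem:loc} gives
\begin{equation}\label{eq:term}
J^N(\sigma)=\E[\zeta+U(Z(\zeta))]+O(N^{-2}).
\end{equation}

\emph{Step 3: the overshoot correction.} Since $\nu_1\ge c$, there is $\bar\mu\in(\frac12,1)$ with $0\le\mu\le\bar\mu$ on $\mathcal Z\cap\K_{2\epsilon}$. Hence $|\nabla_z\Omega|\le C(n+1)\bar\mu^n$. For $n\ge2$ we have the identity
\[
\nu_1\big[(-\mu)^{n-1}-(-\mu)^n\big]+\nu_2\big[(-\mu)^{n-2}-(-\mu)^n\big]=0 .
\]
So only the change in the first argument of $\Omega$ contributes to the generator, and $|\Lg_\sigma\Omega|\le C(n+1)\bar\mu^n$. Before $\zeta$, the chain leaves each value of $n$ at rate at least $cN$, and it never returns. It therefore spends expected time $O(1/N)$ at each value. Summing over $n$ gives
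\[
\E\int_0^\zeta|\Lg_\sigma(\Omega/N)|\dt=O(N^{-2}).
\]

\emph{Step 4: the remaining terms.} Let $\tilde U=V+G/N$. Choose $C_2$ so that every point of a jump segment has index within $C_2/N$ of the index at its starting point. If $|\Psi(z)-\psi|>C_2/N$, all these segments lie on one side of $\{\Psi=\psi\}$. With $i=\sigma^\star(z)$, Taylor's formula then gives
\[
\Lg_i\tilde U=f_i\cdot\nabla V_i+(A_i+f_i\cdot\nabla G_i)/N+O(N^{-2})=-1+O(N^{-2}).
\]
If $|\Psi(z)-\psi|\le C_2/N$, the Lipschitz continuity of $\nabla V$ and $G$ gives $\Lg_i\tilde U=-1+O(1/N)$. For the same reason, in both cases,
\[
\Lg_\sigma\tilde U-\Lg_i\tilde U=(\sigma-i)g\,\big(\partial_yV+O(1/N)\big).
\]
Altogether,
\[
\big|1+\Lg_\sigma\tilde U-\varrho\big|\le\frac CN|\sigma-\sigma^\star|\,g+\frac CN\mathbf 1\{|\Psi-\psi|\le C_2/N\}+\frac C{N^2}.
\]

\emph{Step 5: conclusion.} Apply Dynkin's formula in (\ref{eq:term}). Steps 3 and 4, together with (\ref{eq:mismatch}) and Lemma~\ref{lem:occ}(a), give
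\[
J^N(\sigma)=U(Z(0))+R(\sigma)+O\big(\sqrt{R(\sigma)}/N+N^{-2}\big).
\]
Since $R-C\sqrt R/N\ge-C^2/(4N^2)$, every policy costs at least $U(Z(0))-O(N^{-2})$. The policy $\sigma(t)=\sigma^\star(Z(t-))$ has $R=0$. Hence $J^N_\star=U+O(N^{-2})$, uniformly over the starting states considered, and (\ref{eq:gap}) follows.

A jump $\delta_9/N$ leaves $n$ unchanged, and $G$ and $\Omega(\cdot,n)$ are uniformly Lipschitz. Therefore $D_N=\partial_yV+O(1/N)$, which is (\ref{eq:diff}). \hfill$\blacksquare$

\section{Open-Loop Controls}\label{app:open}
We prove Theorem~\ref{thm:main}(c) for $\tau^\star>0$. Let $\mathcal N$ be a centered Gaussian variable with variance $\varsigma^2=\nabla\Psi^\top\Sigma(\tau^\star)\nabla\Psi$, and let $B$ be the value of (\ref{eq:B}), both at $z^\star$. Then $\kappa=B\varsigma^2/2$, and $B>0$ by Lemma~\ref{lem:basic}(c). By variation of constants, $\varsigma^2$ is the integral over $[0,\tau^\star]$ of a continuous nonnegative function. Its value at $\tau^\star$ is $\sum_jr_j(\delta_j\cdot\nabla\Psi)^2$, which is positive because $\sum_jr_j\delta_j\cdot\nabla\Psi=-\gamma_1\ne0$. So $\kappa>0$.

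Let $\sigma^N$ be open-loop controls with $N\Delta_N(\sigma^N)$ bounded, possibly along a subsequence. By (\ref{eq:gap}), it suffices to prove that
\[
\liminf NR(\sigma^N)\ge\kappa\qquad\text{and}\qquad NR(\sigma_{\tau^\star})\to\kappa .
\]

\emph{Step 1: the fluid paths.} Let $\bar z^N$ be the fluid trajectory from $z_0$ under $\sigma^N$, and let $t_N$ be the time at which its index equals $\psi$. By Appendix~\ref{app:gap}, $J^N_\star\to V(z_0)$ and $J^N(\sigma^N)-C_{\sigma^N}\to0$. Thus $C_{\sigma^N}\to V(z_0)$. From (\ref{eq:fluidregret}), Lemma~\ref{lem:basic}(c) and Theorem~\ref{thm:index},
\[
\int_0^{t_N}(1-\sigma^N(t))\,t\,(t_N-t)\dt\to0,\qquad\text{and hence}\qquad\int_0^{t_N}(1-\sigma^N(t))\dt\to0 .
\]
Gronwall's inequality gives $\sup_{t\le t_N}|\bar z^N(t)-\phi^1_t(z_0)|\to0$. Since the index decreases strictly, $t_N\to\tau^\star$.

\emph{Step 2: fluctuations.} Use $\xi=\sqrt N(\Psi(\bar z^N(t))-\psi)$ in place of $t$ up to the fluid target time. For fixed $\xi$, the corresponding time is $t=t_N+O(N^{-1/2})$. Let $\Phi^N$ be the fundamental matrix of (\ref{eq:ode}) linearized along $\bar z^N$. Variation of constants gives
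\[
\sqrt N\big(Z(t)-\bar z^N(t)\big)=\sqrt N\int_0^t\Phi^N(t,t')\,\mathrm dM(t')+O\Big(N^{-1/2}+\sqrt N\sup_{[0,H]}|Z-\bar z^N|^2\Big).
\]
The remainder tends to zero in probability, by (\ref{eq:conc}). The first term is the final value of a martingale with jumps $O(N^{-1/2})$. By Step~1 and (\ref{eq:conc}), its predictable covariation converges in probability to a continuous deterministic function with final value $\Sigma(\tau^\star)$. Under these conditions, the martingale central limit theorem \cite[Theorem~7.1.4]{ek} gives a centered Gaussian limit with that covariance. Consequently
\[
\mathbf 1\{t<\zeta\}\,\sqrt N\big(\Psi(Z(t))-\psi\big)\ \Rightarrow\ \xi+\mathcal N .
\]
Here $\mathbb P(t<\zeta)\to1$, and the left side has bounded second moments.

\emph{Step 3: the lower bound.} Since $|\mathrm d\xi|=\sqrt N\gamma_\sigma\dt$, the times before the fluid target time contribute $\int I_N(\xi)\,\mathrm d\xi$ to $NR$. Here, with $\sigma=\sigma^N(t)$,
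\[
I_N(\xi)=\frac{\sqrt N\,\E\big[\varrho(Z(t),\sigma)\mathbf 1\{t<\zeta\}\big]}{\gamma_\sigma(\bar z^N(t))},
\]
and $I_N=0$ outside the range of $\xi$. At $z^\star$, (\ref{eq:B}) gives $g\Lambda_1=B\gamma_0$ and $g\Lambda_0=B\gamma_1$. By Step~2, for fixed $\xi$,
\begin{equation}\label{eq:IN}
I_N(\xi)=B\,\frac{(1-\sigma)\gamma_0\,\E(\xi+\mathcal N)_++\sigma\gamma_1\,\E(\xi+\mathcal N)_-}{(1-\sigma)\gamma_0+\sigma\gamma_1}+o(1).
\end{equation}
The fraction is a convex combination of two numbers, the smaller of which is $\E(\mathcal N-|\xi|)_+$. Fatou's lemma gives
\[
\liminf NR(\sigma^N)\ge B\int_{-\infty}^\infty\E(\mathcal N-|\xi|)_+\,\mathrm d\xi=B\varsigma^2/2=\kappa .
\]

\emph{Step 4: the time threshold.} For $\sigma_{\tau^\star}$ the conclusions of Step~1 hold trivially, so (\ref{eq:IN}) applies. Now $\sigma=1$ for $\xi>0$ and $\sigma=0$ for $\xi<0$. Thus $I_N(\xi)\to B\,\E(\mathcal N-|\xi|)_+$. Moreover, $\varrho$ vanishes unless $\Psi(Z(t))-\psi$ and $\xi$ have opposite signs. The third moment bound therefore gives
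\[
I_N(\xi)\le C\,\E\Big(C\sqrt N\sup_{[0,H]}|Z-\bar z^N|-|\xi|\Big)_+\le\frac{C}{1+\xi^2}.
\]
By dominated convergence, $\int I_N\to\kappa$.

Between the fluid target time and $\zeta$, we have $\sigma=0$. Outside an event of exponentially small probability, $Z$ is then close to $\{x=\theta\}$, where $\Psi<\psi$ and so $\varrho=0$. These times contribute $o(1)$ to $NR$. \hfill$\blacksquare$

\section{A Lower Bound for Copy-then-Stop Policies}\label{app:lower}
We prove Theorem~\ref{thm:main}(d).

\emph{Step 1: an exact expression for the gap.} After uniformization, the problem on the states with $x>0$ is a finite stochastic shortest path problem in which every policy terminates. For such a problem the Bellman equation has a unique solution \cite{bt}. Here the equation is $\min_{\sigma\in\{0,1\}}(1+\Lg_\sigma J)=0$, with $J=\psi y$ at terminal states. Dynkin's formula identifies the solution with $J^N_\star$ and shows that, for every policy,
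\begin{equation}\label{eq:exact}
\Delta_N(\sigma)=\E\int_0^{T^N}g\,\big[\sigma\,(D_N)_++(1-\sigma)(D_N)_-\big]\dt .
\end{equation}

\emph{Step 2: recoveries raise the index near the target.} Write $T=(\theta-x)\tilde T$ with $\tilde T$ smooth. Then $\Psi=(\theta-x)\Xi$, where $\Xi=-\partial_y\tilde T/\partial_y\rho$. On $\{x=\theta\}$ we have $\tilde T=1/\dot x$ and $\rho=y$. Hence, on that hyperplane,
\[
\Xi=\frac{u+\Gamma v}{\dot x^2},\qquad \dot x=uh+\Gamma vy+\Gamma x_ds .
\]
The direction $\delta_2$ lowers $x_d$ and leaves $x,y,s,u,v$ unchanged. Thus $\delta_2\cdot\nabla\Psi=(\theta-x)\,\delta_2\cdot\nabla\Xi$, and on $\K\cap\{x=\theta\}$
\[
\delta_2\cdot\nabla\Xi=\frac{2\Gamma s(u+\Gamma v)}{\dot x^3}>0 .
\]
On this set $g$ and $r_2$ are also positive, by Lemma~\ref{lem:basic}(c).

Theorem~\ref{thm:index} gives $\Psi\ge cT$ on $\K$. So, as $\psi\to0$, the set $\K\cap\{\Psi=\psi\}$ approaches $\K\cap\{x=\theta\}$, while it always lies in $\{x<\theta\}$. Choose $\psi_0<\Psi(z_0)$ such that $\delta_2\cdot\nabla\Psi$, $g$ and $r_2$ are positive on it for all $\psi<\psi_0$.

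Fix such a $\psi$. By compactness, there are $c_1>0$ and $\epsilon''\in(0,\epsilon'/4)$ such that these three quantities are at least $c_1$, and $x<\theta$, on
\[
\mathcal O=\{z\in\K_{2\epsilon''}:|\Psi-\psi|\le\epsilon''\}.
\]
By (\ref{eq:diff}) there is a constant $L$ such that, at states in $\mathcal O$,
\begin{equation}\label{eq:signs}
D_N\ge1/N\ \text{ if }\ \Psi\le\psi-L/N,\qquad D_N\le-1/N\ \text{ if }\ \Psi\ge\psi+L/N .
\end{equation}

\emph{Step 3: a run of recoveries.} Fix a copy-then-stop policy, and let $t_1$ be the first time at which $\Psi(Z)\le\psi-L/N$. The index starts above $\psi$, moves by steps $O(1/N)$ near $\K$, and is $O(1/N)$ at the target. Lemma~\ref{lem:loc}, applied with $\epsilon''$, shows that with probability at least $1/2$,
\[
t_1<T^N,\qquad Z(t_1)\in\K_{\epsilon''},\qquad \Psi(Z(t_1))\ge\psi-(L+C_2)/N .
\]
This event is determined by the history up to $t_1$. Fix an integer $n_0\ge(2L+C_2)/c_1$, and consider the three consecutive intervals of length $1/N$ that follow $t_1$. Let $\mathcal E$ be the event that the first and third contain no jump, while the second contains exactly $n_0$ jumps, all of type 2. The total jump rate is at most $CN$, and the rate of type 2 in $\mathcal O$ is at least $c_1N$. So $\mathcal E$ has conditional probability at least $e^{-3C}c_1^{n_0}/n_0!$, whatever the policy.

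On $\mathcal E$ the chain stays in $\mathcal O$. We have $\Psi\le\psi-L/N$ during the first interval and $\Psi\ge\psi+L/N$ during the third. A copy-then-stop policy has either $\sigma=1$ throughout the first interval or $\sigma=0$ throughout the third. In both cases, (\ref{eq:signs}) shows that the integral in (\ref{eq:exact}) is at least $c_1/N^2$. Its integrand is always nonnegative, so $\Delta_N\ge cN^{-2}$. \hfill$\blacksquare$

\begin{thebibliography}{12}
\bibitem{vk12} S.~Venkatramanan and A.~Kumar, ``Spread of influence and content in mobile opportunistic networks,'' arXiv:1208.6454, 2012.

\bibitem{vk14} S.~Venkatramanan and A.~Kumar, ``Co-evolution of content spread and popularity in mobile opportunistic networks,'' \emph{IEEE Transactions on Mobile Computing}, vol.~13, no.~11, pp.~2498--2509, 2014.

\bibitem{khouzani} M.~Khouzani, S.~Sarkar, and E.~Altman, ``Dispatch then stop: Optimal dissemination of security patches in mobile wireless networks,'' in \emph{Proc.\ 49th IEEE Conference on Decision and Control}, 2010, pp.~2354--2359.

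\bibitem{eshghi} S.~Eshghi, M.~Khouzani, S.~Sarkar, N.~B. Shroff, and S.~S. Venkatesh, ``Optimal energy-aware epidemic routing in DTNs,'' arXiv:1403.1642, 2014.

\bibitem{singh} C.~Singh, E.~Altman, A.~Kumar, and R.~Sundaresan, ``Optimal forwarding in delay tolerant networks with multiple destinations,'' \emph{IEEE/ACM Transactions on Networking}, 2013; arXiv:1110.6127.

\bibitem{ggl} N.~Gast, B.~Gaujal, and J.-Y. Le~Boudec, ``Mean field for Markov decision processes: From discrete to continuous optimization,'' arXiv:1004.2342, 2010.

\bibitem{cecchin} A.~Cecchin, ``Finite state $N$-agent and mean field control problems,'' arXiv:2010.11569, 2020.

\bibitem{cjms} P.~Cardaliaguet, J.~Jackson, N.~Mimikos-Stamatopoulos, and P.~E. Souganidis, ``Sharp convergence rates for mean field control in the region of strong regularity,'' arXiv:2312.11373, 2023.

\bibitem{fleming} W.~H. Fleming, ``Stochastic control for small noise intensities,'' \emph{SIAM Journal on Control}, vol.~9, pp.~473--517, 1971.

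\bibitem{gvh} N.~Gast and B.~Van~Houdt, ``A refined mean field approximation,'' \emph{Proc.\ ACM on Measurement and Analysis of Computing Systems}, vol.~1, no.~2, 2017.

\bibitem{ek} S.~N. Ethier and T.~G. Kurtz, \emph{Markov Processes: Characterization and Convergence}. Wiley, 1986.

\bibitem{bt} D.~P. Bertsekas and J.~N. Tsitsiklis, ``An analysis of stochastic shortest path problems,'' \emph{Mathematics of Operations Research}, vol.~16, no.~3, pp.~580--595, 1991.
\end{thebibliography}
\end{document}
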